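# Sociopathic Knowledge Bases: Optimal Rule Deletion Is NP-Hard Even When Evidence Is Simply Added

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Wilkins and Ma that choosing the best subset of a probabilistic rule set, in their bipartite graph formulation, is NP-hard. The vertices of a graph are read as rules and its edges as negative training instances. The error-free rule sets are then exactly the independent sets. The proof adds no auxiliary rules or instances, and it works whether evidence is added or combined as in Mycin.

This reduction uses the formulation's lower bound on the number of rules retained. A second short reduction, directly from Satisfiability and with additive evidence, dispenses with that bound. With Mycin's combining function and an input-dependent threshold, hardness is also shown for rule strengths computed from the training instances.

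## Contents

1. Introduction
2. Minimizing Sociopathic Interactions
3. Restricted Rule Sets
4. Related Work
5. Summary and Conclusion

Appendix 1: Calculating Rule Strengths

References

## 1 Introduction

In a system that reasons under uncertainty, rules that are acceptable one at a time can produce errors together. Wilkins and Ma (1989) call a knowledge base *sociopathic* when each of its rules is judged good and yet some subset outperforms the whole. They model the search for the best subset as a minimization problem on a bipartite graph, and their main theorem states that this problem is NP-hard.

Their proof reduces from Satisfiability. For each clause it builds an evidence combination function that simulates the clause arithmetically, and most of the argument verifies this simulation. The aim of this paper is to show that (a) no simulation is needed, (b) the hardness already comes from two weak rules that jointly cross a threshold, and (c) the special parameter settings of the original reduction can be recovered by similarly short arguments.

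Section 2 states the problem and gives the complete proof, followed by an example. Section 3, on which that proof does not depend, treats restricted inputs. Section 4 compares the proof with earlier ones. The only outside results used are the NP-completeness of Independent Set and, in section 3, of Satisfiability and Exact Cover.

A few terms are needed. A *training instance* is a positive or negative example of a hypothesis. A rule *fires* on an instance that satisfies its premise, and it then contributes its *strength*, or certainty factor, as evidence. An instance is *misdiagnosed* when the combined evidence puts it in the wrong class.

## 2 Minimizing Sociopathic Interactions

### 2.1 Bipartite graph minimization formulation

The formulation is that of Wilkins and Ma (1989, section 4.1). One side of a bipartite graph holds instances $I_1,\dots,I_m$, each with a label $M_i\in\{1,-1\}$ and a weight $b_i\ge 0$. The other side holds rules $R_1,\dots,R_n$, each with a strength $CF_j\in[-1,1]$. An arc joins $R_j$ to $I_i$ when the rule fires on the instance. Put $a_{ij}=CF_j$ if this arc is present and $a_{ij}=0$ otherwise.

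The user supplies a threshold $CF_t$, a minimum size $R_{min}$, and a combination function $F$ computable in polynomial time. All numbers are rational.

Write $r_j=1$ if $R_j$ is retained and $r_j=0$ if it is deleted. Instance $I_i$ is classified as positive exactly when

$$F(a_{i1}r_1,\dots,a_{in}r_n)>CF_t .$$

Let $e_i=1$ if this classification disagrees with $M_i$, and $e_i=0$ otherwise. The *bipartite graph minimization problem* is to minimize

$$z=\sum_{i=1}^m b_ie_i \qquad\text{subject to}\qquad \sum_{j=1}^n r_j\ge R_{min}.$$

A rule set that meets the size constraint is called *feasible*.

**Theorem 1** *The bipartite graph minimization problem is NP-hard. Deciding whether some feasible rule set has $z=0$ is NP-hard even when $F$ is addition, all weights are 1, all strengths are equal, and just two rules fire on each instance.*

**Proof:** The Independent Set problem asks whether a given simple graph has a set of at least $k$ vertices, no two of them adjacent. It is NP-complete, being the Clique problem of Karp (1972) on the complementary graph.

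1. *Input transformation:* Make each vertex a rule of strength $0.2$. Make each edge a negative instance of weight 1, on which only the rules at its two ends fire. Set $CF_t=0.2$ and $R_{min}=k$. This takes polynomial time.

2. *Justification:* The evidence on an edge is $0$, $0.2$ or $0.4$, according as none, one or both of its ends are retained. Only the last value exceeds the threshold, so

$$z=\text{the number of edges with both ends retained}. \tag{1}$$

The feasible rule sets with $z=0$ are therefore exactly the independent sets of size at least $k$. $\square$

The proof needs only that two rules of the common strength cross the threshold and that fewer do not. For example, Mycin combines nonnegative strengths by

$$F(y_1,\dots,y_n)=1-\prod_{j=1}^n(1-y_j) \tag{2}$$

and uses the threshold $0.2$ (Buchanan and Shortliffe, 1984). The three values become $0$, $0.2$ and $0.36$, and the proof is otherwise unchanged.

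The companion result of Wilkins and Ma follows at once.

**Corollary 1** *Let $F$ be addition or the function (2), and let $B\ge0$ be a rational number, either fixed or given as input. Deciding whether some feasible rule set has $z\le B$ is NP-complete.*

**Proof:** The size and error of a proposed rule set can be computed in polynomial time, so the problem is in NP. For hardness, give every instance in the above reduction the weight $\lfloor B\rfloor+1$. Then $z\le B$ if and only if $z=0$. $\square$

For integer weights the corollary also covers any fixed real $B\ge 0$, since $B$ can be replaced by $\lfloor B\rfloor$.

### 2.2 Example of the reduction

Table 1 shows the rule set obtained from a triangle on the vertices 1, 2, 3 with one further edge from 3 to 4. The full rule set misdiagnoses all four instances. With $R_{min}=2$, retaining $R_1$ and $R_4$ removes every error. With $R_{min}=3$ an error is unavoidable, because the graph has no three independent vertices.

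| | $R_1(+.2)$ | $R_2(+.2)$ | $R_3(+.2)$ | $R_4(+.2)$ |
|---|:-:|:-:|:-:|:-:|
| $I_{12}(-)$ | x | x | | |
| $I_{13}(-)$ | x | | x | |
| $I_{23}(-)$ | | x | x | |
| $I_{34}(-)$ | | | x | x |

Table 1: A mark shows that a rule fires on an instance. The table is simply the incidence matrix of the graph.

## 3 Restricted Rule Sets

### 3.1 Rule sets with no minimum size

The reduction of Wilkins and Ma starts from Satisfiability and has unit weights and $R_{min}=CF_t=0$. All of this can be kept with addition as the combination function, by using one disconfirming rule.

**Proposition 1** *Deciding whether $z=0$ is attainable is NP-hard when $F$ is addition, all weights are 1, and $R_{min}=CF_t=0$.*

**Proof:** Satisfiability of a set of clauses is NP-complete (Cook, 1971; Karp, 1972). Take a rule of strength $0.2$ for each literal, and one rule $R_0$ of strength $-0.2$. Each clause becomes a positive instance, on which its literals fire. Each variable $A$ becomes a negative instance, on which $A$, $\bar A$ and $R_0$ fire.

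Then $z=0$ says that every clause contains a retained literal and that $r_A+r_{\bar A}\le r_0$ for every variable $A$. Given a satisfying assignment, retain $R_0$ and the true literals. Conversely, if $z=0$, no two retained literals are complementary, and making them all true satisfies every clause. $\square$

The original reduction also makes every instance positive and every strength 1. On such inputs, retaining all rules is optimal whenever $F$ is nondecreasing, so hardness requires a nonmonotone $F$. A single such function, shared by all instances, is enough.

**Proposition 2** *Let $F$ be 1 when its arguments sum to 1, and 0 otherwise. Deciding whether $z=0$ is attainable is NP-hard when $M_i=b_i=CF_j=1$ for all $i,j$ and $R_{min}=CF_t=0$.*

**Proof:** Exact Cover asks whether a given family of subsets of a finite set has a subfamily that covers each element exactly once. It is NP-complete (Karp, 1972). Make the elements instances, and make each subset a rule that fires on its members. The rule sets with $z=0$ are exactly the exact covers. $\square$

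### 3.2 Rule sets with empirical strengths

The formulation allows arbitrary strengths, but in their application Wilkins and Ma compute them from the training instances by a function $G$. Suppose a rule fires on a fraction $x_1$ of the positive instances and on a smaller fraction $x_2$ of the negative ones. Then $G=1-x_2/x_1$ (see Appendix 1). Padding the training set makes the reduction of Theorem 1 obey this formula.

**Proposition 3** *Let $F$ be the function (2), and let $CF_t$ and $R_{min}$ be part of the input. Deciding whether some feasible rule set has $z=0$ is NP-hard even when all weights are 1, every strength is given by $G$ and exceeds $1-1/n$, and some feasible rule set has smaller error than the full one.*

**Proof:** Take an Independent Set input with $n$ vertices. Isolated vertices can be removed, lowering $k$ accordingly, and the cases $k\le1$ and $k\ge n$ are trivial. So assume that $2\le k<n$ and that every degree satisfies $1\le d_j<n$. Put $N=n^2$.

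Use the rules, the edge instances and $R_{min}=k$ as in Theorem 1. Add negative instances on which no rule fires, until there are $N$ negative instances in all. Add $N$ positive instances on which every rule fires. Then $G$ gives $R_j$ the strength $1-d_j/N>1-1/n$. Set $CF_t=1-1/N$.

By (2), an instance is classified as positive exactly when $\prod(d_j/N)<1/N$, where the product is over the retained rules that fire on it. With at most one factor, the product is at least $1/N$. With two or more, it is less than $n^2/N^2=1/N$.

Every feasible rule set has at least two rules, so it classifies all the added instances correctly and satisfies (1). It thus has $z=0$ exactly when it is independent. Finally, deleting any one rule from the full set is feasible because $k<n$, and it lowers $z$ because no vertex is isolated. $\square$

Each of these rules fires on all positive instances and on less than a fraction $1/n$ of the negative ones. If such rules are judged good, the knowledge bases constructed here are themselves sociopathic.

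## 4 Related Work

The problem and the theorem are due to Wilkins and Ma (1989), who build on Wilkins and Buchanan (1986) and credit the graph formulation to Marianne Winslett. A journal treatment is Wilkins and Ma (1994). I have not seen the proofs in the 1986 and 1994 papers, so the comparison here is with the 1989 report. There the combination function varies from instance to instance, because it must record the signs of the literals. In every reduction above, one function serves all instances.

The shortest other route that I know uses a *covering* reduction. Kolaitis, Popa and Qian (2019, Theorem 1) reduce Set Cover to the selection of Horn rules. Their argument carries over to the present problem when any one firing rule suffices for a positive classification. It adds an example for each set to charge for selecting that set, and then repairs a selection that fails to cover without increasing its error. The Vertex Cover reduction of Angluin and Laird (1988) for monotone conjunctions is of the same kind; see also Diochnos (2026, section 4.3.2). Table 2 compares the arguments.

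| Proof | Combination function | Auxiliary nodes | Correctness argument |
|---|---|---|---|
| Wilkins and Ma | built for each clause | none | cases on literal signs, in both directions |
| Covering reduction | any firing rule suffices | one per rule | error count and repair step |
| Theorem 1 | addition, or Mycin's | none | identity (1) |

Table 2: Three proofs of NP-hardness.

The covering reduction applies when evidence is combined by taking the maximum, which the proof of Theorem 1 does not. On the other hand, it cannot show that attaining $z=0$ is hard. In its setting that question is settled by retaining exactly the rules that fire on no negative instance.

The encodings used here are classical. The constraint $r_u+r_v\le1$ for each edge is the standard integer programming description of independent sets (Nemhauser and Trotter, 1975). It has served in other hardness proofs, for example by Cai (2025) for linear scoring functions. Using one 0–1 variable per literal is also standard. Pitt and Valiant (1988) proved the related result that fitting a threshold function with 0–1 coefficients to examples is NP-hard. What this paper contributes is the observation that the formulation of Wilkins and Ma contains the edge constraints verbatim, with $R_{min}$ as the size of the independent set, together with the variations in section 3.

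## 5 Summary and Conclusion

When two rules suffice to cross the threshold and one does not, a negative instance on which just those two fire forbids retaining both. Any graph can be written as a list of such prohibitions. Finding a large error-free rule set therefore includes finding a large independent set, and this proves the theorem of Wilkins and Ma. The difficulty of optimal rule deletion is thus present with ordinary ways of combining evidence, including addition and Mycin's function.

## Appendix 1: Calculating Rule Strengths

Let $x_1$ and $x_2$ be as in section 3.2, and let $x_3$, with $0<x_3<1$, be the fraction of instances that are positive. Following Heckerman (1986), Wilkins and Ma put

$$x_4=\frac{x_1x_3}{x_1x_3+x_2(1-x_3)},\qquad G=\frac{x_4-x_3}{x_4(1-x_3)}\quad\text{when }x_4>x_3 .$$

If $x_1>x_2$, then

$$1-\frac{x_3}{x_4}=(1-x_3)\left(1-\frac{x_2}{x_1}\right)>0 .$$

Hence $x_4>x_3$, and dividing by $1-x_3$ gives $G=1-x_2/x_1$.
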